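# Logarithmic Registers Can Replace Linear Ones: Quantum Random Access Quantization Beyond Anticommutation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum Random Access Quantization (QRAQ) stores the $K$ context-dependent signs of a weight in one register. It reads them with anticommuting observables, which forces about $K/2$ qubits per weight. Other observables are allowed at a shot-noise price set by a Gram constant $\kappa\ge1$, and we ask how many qubits this price saves. Independent random observables fit on $O(\log K)$ qubits but do not pass the free-probability value $\kappa\approx4$. We construct readouts on $O(\log K)$ qubits for every $\kappa>3/2$. We also show that the number of contexts hosted by $n$ qubits jumps from linear to exponential at a single critical constant in $[1,3/2]$. When the error in the anticommutation identity is measured on both sides, we determine the optimal tradeoff: the least error is $K-2n+O(\log K)$. As a consequence, binary measurements in polynomial dimension come within a factor $\sqrt{3/2}+\varepsilon$ of maximal incompatibility.

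## 1 Introduction

One-bit post-training quantization keeps one sign per weight, although different deployment contexts may prefer different signs. Ichikawa and Mishima (2026) proposed storing all preferred signs $b\in\{\pm1\}^K$ in a quantum state that is affine in

$$S_b=\sum_{\tau=1}^K b_\tau A_\tau ,$$

where $A_\tau$ is the observable measured in context $\tau$. Their main construction uses anticommuting observables, so that $S_b^2=KI$. This identity gives the best possible signal, but $n$ qubits support it only for $K\le2n+1$.

They also show that their guarantees survive under the weaker Gram bound $S_b^2\preceq\kappa KI$, with roughly $\kappa$ times as many shots. They do not consider its effect on register size. Our research question is therefore: **how many contexts can $n$ qubits host once $S_b^2=KI$ is relaxed by a constant factor?**

The two standard designs lie far apart. Anticommuting observables have $\kappa=1$ and linear register size, while independent random observables have logarithmic size and $\kappa\approx4$ at best. We start from random matrices and repeatedly apply a *mixing step*. Each step lowers the norm bound and multiplies the number of qubits by a constant.

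> **Main takeaway**
>
> | Bottleneck | Resource | Certificate |
> |---|---|---|
> | Keeping the spectrum of $S_b^2$ above a fixed fraction of $K$ takes linearly many qubits. | A valid state needs only an upper spectral bound, and mixing lowers that bound. | On $O_\varepsilon(\log K)$ qubits, $S_b^2\preceq(\tfrac32+\varepsilon)KI$ for every $b$. |

Our contributions are the following:

- We construct logarithmic QRAQ registers for every $\kappa>3/2$.
- We prove that superlinear context capacity at one value of $\kappa$ implies exponential capacity at every larger value.
- We determine the least two-sided error $\max_b\|S_b^2-KI\|$ on $n$ qubits up to an additive $O(\log K)$.

We do not determine the exact critical value of $\kappa$. The main text explains the construction, and Appendix A gives formal statements and complete proofs.

## 2 Related Work

**Parity-oblivious random access codes.** States that are affine in $b$ reveal no parity of two or more signs. Chailloux et al. (2016) showed that the optimal bias of such parity-oblivious codes is $1/\sqrt K$ and attained it with $\lfloor K/2\rfloor$ qubits. Liabøtrø (2017) studied these codes with more than $2n+1$ Pauli observables, including optimized two-qubit examples. We treat arbitrary observables and large registers.

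**Incompatibility in bounded dimension.** Any $K$ binary measurements become jointly measurable at visibility $1/\sqrt K$, and anticommuting observables show that this is tight (Bluhm and Nechita, 2018). The closest earlier work is by Bluhm, Lancien and Nechita (2025). They bound the critical visibility of random measurements by $31/\sqrt K$ in dimension at least $K/3$. As the dimension grows, signed sums of Haar-random traceless involutions have norm tending to $2\sqrt{K-1}$ (Collins and Male, 2014), so this witness stops at about $2/\sqrt K$. We reach $(\sqrt{3/2}+\varepsilon)/\sqrt K$ in polynomial dimension. Partial anticommutation suggests another benchmark: the $q$-Gaussians of Bożejko and Speicher (1991) have squared norm $4/(1-q)>2$ for $|q|<1$. Our construction passes that value too.

**Rigidity of anticommutation.** Adams, Lax and Phillips (1965) used topology to bound the dimension of real spaces of invertible matrices. Our lower bound combines this obstruction with the partition map of Hobby and Rice (1965). Dimension bounds for approximately anticommuting matrices are known when pairwise errors are polynomially small in $K$ (Slofstra, 2018; Pellegrino and Raposo, 2026). We allow constant relative error in the signed sums.

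## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $|\cdot|$ for the Euclidean norm. An *involution* is a Hermitian matrix with square $I$. The expectation of $H$ in a state $\omega$ is $\omega(H)$. A superscript $(s)$ places an operator on the $s$-th tensor factor. The symbols $\gamma_1,\dots,\gamma_J$ denote anticommuting involutions on $\lceil J/2\rceil$ qubits that represent the Clifford algebra faithfully.

**Readout families.** For involutions $A=(A_1,\dots,A_K)$, define the *Gram constant* and the *defect* by

$$\kappa(A)=\frac1K\max_{b\in\{\pm1\}^K}\|S_b\|^2,\qquad \operatorname{def}(A)=\max_{b\in\{\pm1\}^K}\|S_b^2-KI\|.$$

The family is *admissible* if its members are traceless and pairwise Hilbert–Schmidt orthogonal. These are the hypotheses of the Gram-bound theorem of Ichikawa and Mishima. The *context capacity* $K(n,\kappa)$ is the largest size of an admissible family on $n$ qubits with $\kappa(A)\le\kappa$. For $\kappa\ge1$ it lies between $2n+1$ and $4^n-1$.

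**The QRAQ register.** If $A$ is admissible and $\kappa(A)\le\kappa$, then

$$\rho_b=2^{-n}\Bigl(I+\frac{S_b}{\sqrt{\kappa K}}\Bigr)\tag{1}$$

is a state with $\operatorname{Tr}(\rho_bA_\tau)=b_\tau/\sqrt{\kappa K}$. With depolarizing parameter $\eta$, the unbiased one-shot estimate of $b_\tau$ has variance $\kappa K/\eta^2-1$. The sufficient shot budget of Ichikawa and Mishima is proportional to this coefficient.

## 4 Method: Iterated Mixing

The construction has three stages. We lower the norm of a Gaussian matrix model by mixing, round the result to involutions, and amplify to exponentially many contexts.

### 4.1 Flat tuples and mixers

A tuple of Hermitian matrices $(Y_a)$ is **$(k,C)$-flat** if, for all real vectors $x$ and real symmetric matrices $Q$,

$$\Bigl\|\sum_a x_aY_a\Bigr\|^2\le k|x|^2,\tag{F1}$$

$$\Bigl\|\sum_{a,a'}Q_{aa'}(Y_aY_{a'}-\delta_{aa'}I)\Bigr\|\le C\|Q\|_F.\tag{F2}$$

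Condition (F2) says that, in any one state, only a bounded number of directions have second moment noticeably above one. Linear combinations with real orthonormal coefficient vectors again form a $(k,C)$-flat tuple.

A **mixer** is a tuple $T=(T_1,\dots,T_J)$ of Hermitian matrices with $\sum_jT_j^2=I$. Put $D_T=\sum_jT_j\otimes\gamma_j$ and, for $k\ge1$,

$$\alpha(T)=\max_\omega\sum_j\omega(T_j)^2,\qquad 
\Psi_T(k)=\max_\omega\Bigl[\omega(D_T^2)+(k-1)\sum_j\omega(T_j)^2\Bigr].\tag{2}$$

Both terms in $\Psi_T$ are evaluated in the same state, so they can be made to compete.

### 4.2 The mixing step and its fixed point

Take $L$ flat tuples $(Y^l_{sj})_{s\le m,\,j\le J}$, the $l$-th acting on its own tensor factor, and form

$$W=\frac1{\sqrt{mL}}\sum_{s=1}^m\sum_{j=1}^J\sum_{l=1}^L T_j^{(s)}\otimes\gamma_l\otimes Y^l_{sj}.\tag{3}$$

Lemma A.2 shows that $\|W\|^2\le\Psi_T(k)+\varepsilon$ when $1\ll m\ll L$. The constants $m$ and $L$ do not depend on the dimension of the $Y$'s.

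For example, $T=(\sigma_x,\sigma_z)/\sqrt2$ sends the excess $\xi=k-1\ge1$ to $(\xi+1/\xi)/2$. Iterating from $k=4$ approaches the $q$-Gaussian value $2$.

To go lower we use the **simplex mixer**

$$T_j=\sqrt{\frac J{J-1}}\;\Pi e_je_j^{\top}\Pi .\tag{4}$$

It acts on $\mathcal V=\{v\in\mathbb C^J:\sum_jv_j=0\}$, and $\Pi$ is the orthogonal projection onto $\mathcal V$. The zero-sum constraint prevents a state from maximizing both terms of (2) at once. For large $J$, this brings the iteration arbitrarily close to $3/2$ (Lemma A.3).

## 5 Theoretical Guarantees

**Main construction.** A shot overhead of about fifty percent shrinks the register exponentially.

**Theorem 1 (Informal: logarithmic registers).** *For every $\kappa>3/2$ and every $K\ge2$, there is an admissible family of $K$ observables on $O_\kappa(\log K)$ qubits with Gram constant at most $\kappa$. The formal statement is Theorem A.9.*

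**Capacity transition.** Intermediate growth rates can occur at no more than one value of $\kappa$.

**Theorem 2 (Informal: linear or exponential).** *There is $\kappa_c\in[1,3/2]$ such that $K(n,\kappa)=\Theta(n)$ for $1\le\kappa<\kappa_c$ and $K(n,\kappa)=2^{\Theta(n)}$ for $\kappa>\kappa_c$. This is also part of Theorem A.9.*

**Two-sided boundary.** The bottom of the spectrum is rigid. Each qubit raises it by at most two units.

**Theorem 3 (Informal: optimal defect).** *For an absolute constant $C$ and $C\log K\le n\le K/2$, the least defect of $K$ admissible observables on $n$ qubits lies between $K-2n-1$ and $K-2n+C\log K$. The formal statement is Theorem A.10.*

Thus a fixed relative defect $\delta<1$ takes $(1-\delta)K/2+O(\log K)$ qubits, while $O(\log K)$ qubits suffice at $\delta=1$.

**Corollary 4 (Informal: readout and incompatibility).** *For every $\kappa>3/2$, the QRAQ row-wise separation holds with $O_\kappa(\log K)$ qubits per weight and $\kappa+O_\kappa(1/K)$ times the original sufficient shot budget. The same measurements remain incompatible at every visibility above $\sqrt{\kappa/K}$. The formal statement is Corollary A.11.*

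## 6 Deployment path, limitations, and applications

**Use in QRAQ.** Signs and scales are calibrated as before, with the new noise coefficient, and the device prepares (1). At fixed readout variance, the product of qubits and shots per weight falls from $\Theta(K^2)$ to $O(K\log K)$.

**Limitations.** That product still exceeds the $K$ bits needed to store the signs classically, so we claim no advantage over such storage. Our observables are not Pauli strings, and we give no efficient circuits for them. The constants come from compactness arguments, and the results are asymptotic. We prove neither $\kappa_c>1$ nor the optimality of $3/2$.

**Applications.** The states (1) form a parity-oblivious code on $O(\log K)$ qubits with more than $81\%$ of the optimal bias. The proof of Theorem 2 also simplifies further improvements: at any smaller $\kappa$, it is enough to find families with $K/n\to\infty$, however slowly.

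## 7 Conclusion

The linear register size in QRAQ is needed to keep $S_b^2$ bounded below, and its cost is half a qubit per unit of that bound. A valid encoding needs only an upper bound. An upper bound within a factor $3/2+\varepsilon$ of the optimum is available on logarithmically many qubits.

## Appendix A: Full proofs

### A.1 Elementary reductions

**Lemma A.1 (Deletion and tagging).** *Deleting members of a family of involutions does not increase $\max_b\|S_b\|$. Any family of $K$ involutions can be made admissible with $\lceil\log_2(K+1)\rceil$ extra qubits, without changing its Gram constant or defect.*

*Proof.* A signed sum over a subfamily is an average of signed sums over the whole family. For the second claim, tensor the $A_\tau$ with distinct nonidentity strings of $I$ and $\sigma_z$. The results are traceless and orthogonal. Each new signed sum is a direct sum of old signed sums, and every old one occurs. ∎

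### A.2 The mixing step

**Lemma A.2 (Mixing).** *Given a mixer $T$ and constants $k\ge1$ and $C,\varepsilon>0$, there are $m$ and $L$ such that (3) satisfies $\|W\|^2\le\Psi_T(k)+\varepsilon$ for all $(k,C)$-flat tuples $Y^1,\dots,Y^L$ of any dimensions.*

*Proof.* We twice use the C\*-algebra of bounded matrix sequences modulo null sequences. The norm of a class is the limit superior of the norms. Averages become classical in this algebra, as in quantum mean-field theory (Raggio and Werner, 1989).

Write $a=(s,j)$ and $\bar T_a=T_j^{(s)}/\sqrt m$, so that $\sum_a\bar T_a^2=I$. Let $\mathcal G_m$ be the set of real symmetric $mJ\times mJ$ matrices $\Gamma$ with $0\preceq\Gamma\preceq kI$ and $\|\Gamma-I\|_F\le C$. For $\Gamma\in\mathcal G_m$ put

$$y_a=\sum_{a'}(\Gamma^{1/2})_{aa'}\gamma_{a'},\qquad W_\Gamma=\sum_a\bar T_a\otimes y_a .$$

Then $y_ay_{a'}+y_{a'}y_a=2\Gamma_{aa'}I$. Steps 1–3 prove

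$$\limsup_{m\to\infty}\max_{\Gamma\in\mathcal G_m}\|W_\Gamma\|^2\le\Psi_T(k).\tag{5}$$

*Step 1: expansion of the square.* Put $E=\Gamma-I$, and write $a\sim a'$ if the two indices have the same $s$. Mixer operators with $a\not\sim a'$ commute, so

$$W_\Gamma^2=\sum_{a,a'}E_{aa'}\bar T_a\bar T_{a'}+\sum_{a\sim a'}\bar T_a\bar T_{a'}\otimes(y_ay_{a'}-E_{aa'}I).$$

We have $\|\bar T_a\|\le m^{-1/2}$, $\|y_a\|\le\sqrt k$ and $\sum_{a\sim a'}|E_{aa'}|\le CJ\sqrt m$. Also $\sum_a\|y_a-\gamma_a\|^2=\|\Gamma^{1/2}-I\|_F^2\le C^2$, which gives $\sum_a\|y_a-\gamma_a\|\le C\sqrt{mJ}$. Hence, uniformly in $\Gamma$, the second sum is within $O(m^{-1/2})$ in norm of

$$H=\frac1m\sum_sD_s^2,\qquad D_s=\sum_jT_j^{(s)}\otimes\gamma_{(s,j)}.$$

*Step 2: finitely many directions.* Fix $\delta>0$ and $r=\lceil C^2/\delta^2\rceil$. At most $r$ eigenvalues of $E$ exceed $\delta$, and none exceeds $k-1$. For large $m$ there are therefore real orthonormal vectors $v_1,\dots,v_r$ with $E\preceq\delta I+(k-1)\sum_\nu v_\nu v_\nu^\top$. Setting $V_\nu=\sum_av_{\nu a}\bar T_a$ gives

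$$W_\Gamma^2\preceq H+(k-1)\sum_{\nu\le r}V_\nu^2+\bigl(\delta+O(m^{-1/2})\bigr)I.\tag{6}$$

Here $V_\nu^2\preceq\sum_a\bar T_a^2=I$. Only terms with equal $s$ contribute to the following commutators, so Cauchy–Schwarz gives

$$\|[V_\nu,V_{\nu'}]\|\le\frac2m,\qquad\|[V_\nu,H]\|\le\frac{2\|D_T\|^2}m.$$

*Step 3: linearization.* For any state $\omega$ and any $q\in\mathbb R^r$, Bessel's inequality gives

$$\sum_\nu\bigl(2q_\nu\omega(V_\nu)-q_\nu^2\bigr)\le\sum_\nu\omega(V_\nu)^2\le\frac1m\sum_{s,j}\omega(T_j^{(s)})^2.$$

Applying (2) for each $s$ yields

$$H+(k-1)\sum_\nu(2q_\nu V_\nu-q_\nu^2I)\preceq\Psi_T(k)I.\tag{7}$$

Choose a maximizing $\Gamma$ for each $m$ and pass to the sequence algebra. The classes of $H,V_1,\dots,V_r$ generate a commutative unital C\*-algebra in which (7) holds for every $q$. For each character $\chi$ of this algebra, take $q_\nu=\chi(V_\nu)$. This shows that the class of $H+(k-1)\sum_\nu V_\nu^2$ has norm at most $\Psi_T(k)$. Now (6) and $\delta\to0$ prove (5).

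*Step 4: the limit in $L$.* Fix $m$ so that the maximum in (5) is at most $\Psi_T(k)+\varepsilon/2$. Suppose that for every $L$ some flat tuples violate the lemma. Then $W=\sum_a\bar T_a\otimes\hat y_a$, where $\hat y_a=L^{-1/2}\sum_l\gamma_l\otimes Y_a^l$. Terms with different $l$ anticommute, so

$$\hat\Gamma_{aa'}:=\tfrac12(\hat y_a\hat y_{a'}+\hat y_{a'}\hat y_a)=\frac1{2L}\sum_l(Y_a^lY_{a'}^l+Y_{a'}^lY_a^l).$$

Consequently $\|\hat y_a\|^2\le k$ and $\|[\hat\Gamma_{aa'},\hat y_{a''}]\|\le2k^{3/2}L^{-1/2}$.

Let $\mathcal A$ be the unital C\*-algebra generated by the classes of the $\hat y_a$ as $L\to\infty$. Each $\hat\Gamma_{aa'}$ is central in $\mathcal A$, so an irreducible representation $\pi$ sends it to a real scalar $\Gamma_{aa'}$. Conditions (F1) and (F2) survive averaging and $*$-homomorphisms, so $\Gamma\in\mathcal G_m$.

After an orthogonal change of basis diagonalizing $\Gamma$, each $\pi(\hat y_a)$ is zero or a multiple of an involution, and these involutions anticommute. By universality of the Clifford algebra, $y_a\mapsto\pi(\hat y_a)$ extends to a $*$-homomorphism. Hence $\|(\mathrm{id}\otimes\pi)(W)\|\le\|W_\Gamma\|$. Taking the supremum over $\pi$ gives $\limsup_L\|W\|^2\le\Psi_T(k)+\varepsilon/2$, a contradiction. ∎

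### A.3 The simplex mixer

**Lemma A.3 (Contraction).** *Fix $k_*>3/2$. For all large $J$, the tuple (4) is a mixer with $\alpha(T)<1$, and*

$$\Psi_T(k)\le k_*+\alpha(T)(k-k_*)\qquad\text{for all }k\ge k_*.$$

*Proof.* Since $e_j^\top\Pi e_j=1-1/J$, we have $\sum_jT_j^2=I$ on $\mathcal V$.

*Step 1: coordinates.* Both functionals in (2) are convex in $\omega$, so it suffices to consider vector states. Such a state is a tuple $(\psi_j)$ of vectors in the Clifford space with $\sum_j\psi_j=0$ and $\sum_j|\psi_j|^2=1$. Put $p_j=|\psi_j|^2$ and $z=\sum_j\gamma_j\psi_j$. Then

$$\omega(D_T^2)=\frac J{J-1}\Bigl(1-\frac{|z|^2}J\Bigr),\qquad\sum_j\omega(T_j)^2=\frac J{J-1}\sum_jp_j^2.$$

Each $p_j$ is at most $\|\Pi e_je_j^\top\Pi\|=1-1/J$, so $\sum_jp_j^2\le1-1/J$. Equality would force every nonzero $p_j$ to equal $1-1/J$, which is impossible for $J\ge3$. By compactness, $\alpha(T)<1$.

By (2), it remains to prove $\Psi_T(k_*)\le k_*$. With $\xi=k_*-1>1/2$, this is the inequality

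$$|z|^2+\xi J\Bigl(1-\sum_jp_j^2\Bigr)\ge1+\xi.\tag{8}$$

Relabel so that $p_1=1-\beta$ is the largest $p_j$.

*Step 2: spread states.* If $\beta\ge3/J$, then $1-\sum_jp_j^2\ge\beta$ makes the left side of (8) at least $3\xi\ge1+\xi$.

*Step 3: concentrated states.* Let $\beta<3/J$, and consider the map

$$\Phi:(\phi_j)_{j\ge2}\mapsto\Bigl(\sum_{j\ge2}\phi_j,\ \sum_{j\ge2}\gamma_j\phi_j\Bigr).$$

The matrix $\Phi\Phi^*$ has diagonal blocks $(J-1)I$ and off-diagonal blocks $\sum_{j\ge2}\gamma_j$. Thus $\|\Phi\|^2\le J+\sqrt J$. Since $\Phi$ sends $(\psi_j)_{j\ge2}$ to $(-\psi_1,\,z-\gamma_1\psi_1)$,

$$(J+\sqrt J)\beta\ge p_1+(\sqrt{p_1}-|z|)^2.$$

Also $1-\sum_jp_j^2\ge1-p_1^2-\beta^2=2p_1\beta$. With $\lambda=2\xi p_1/(1+J^{-1/2})$, the left side of (8) is therefore at least

$$|z|^2+\lambda p_1+\lambda(\sqrt{p_1}-|z|)^2\ge p_1\Bigl(\lambda+\frac\lambda{1+\lambda}\Bigr).$$

As $J\to\infty$, the right side tends to $2\xi+2\xi/(1+2\xi)$, uniformly over $\beta<3/J$. This limit exceeds $1+\xi$ because $\xi>1/2$. ∎

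### A.4 Gaussian models

Throughout, $N$ is a large power of two, and $[\![X]\!]=(\mathbb E\|X\|^{2N})^{1/2N}$.

Let $Z$ be an $N\times N$ matrix of independent centered complex Gaussians of variance $1/N$. Then $G=(Z+Z^*)/\sqrt2$ is a GUE matrix with $\mathbb EG^2=I$. We use the standard facts that $\|G\|\to2$ in probability and that $[\![G]\!]$ and $[\![Z]\!]$ are bounded uniformly in $N$.

Let $R$ be the *random involution* equal to $+1$ on the top $N/2$ eigenvectors of $G$ and $-1$ on the others. Unitary invariance and the symmetry $G\mapsto-G$ give

$$\mathbb E[G\mid R]=c_NR.\tag{9}$$

Here $c_N$ is the expected mean of the top $N/2$ eigenvalues. By the semicircle law it tends to $8/(3\pi)>1/2$.

The next estimate is in the style of Haagerup and Thorbjørnsen (1999).

**Lemma A.4 (Matrix coefficients).** *Let $B_a$ be Hermitian matrices of dimension at most $e^N$. For independent copies $G_a$ of $G$ and an absolute constant $C_0$,*

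$$\Bigl[\!\!\Bigl[\sum_aB_a\otimes G_a\Bigr]\!\!\Bigr]\le C_0\Bigl\|\sum_aB_a^2\Bigr\|^{1/2}.$$

*The same holds for independent copies $R_a$ of $R$.*

*Proof.* Wick's formula writes $\mathbb E\operatorname{Tr}(\sum_aB_a\otimes G_a)^{2N}$ as $\sum_\pi w_\pi t_\pi$, where $\pi$ ranges over pairings of $2N$ positions. The weights satisfy $w_\pi\ge0$ and $\sum_\pi w_\pi=\mathbb E\operatorname{Tr}G^{2N}$. The number $t_\pi$ is the sum of $\operatorname{Tr}(B_{a_1}\cdots B_{a_{2N}})$ over indices that agree on each pair. Buchholz (2001) proved that $|t_\pi|\le\operatorname{Tr}(\sum_aB_a^2)^N$ for every pairing. The moment is thus at most $Ne^N\|\sum_aB_a^2\|^N[\![G]\!]^{2N}$, and taking roots proves the Gaussian bound. The bound for $R_a$ follows from (9) and Jensen's inequality. ∎

A **Gaussian model** is a sequence of random matrices

$$X_N=\sum_{p=1}^P\Lambda_p\otimes G_p^{(r(p))}.$$

The $G_p$ are independent GUE matrices, and $r(p)$ selects one of finitely many $N$-dimensional tensor factors. The $\Lambda_p$ are fixed Hermitian matrices on finitely many qubits with $\sum_p\Lambda_p^2=I$, so $\mathbb EX_N^2=I$. The model is **$k$-bounded** if $\Pr(\|X_N\|^2\le k')\to1$ for some $k'<k$.

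**Lemma A.5 (Sampling).** *Let $M=\lfloor N^{1/3}\rfloor$. The following hold with probability tending to one.*

*(a) For a $k$-bounded model, $M$ independent copies of $X_N$ on the same space are $(k,C)$-flat, where $C$ depends only on the model.*

*(b) $M$ independent random involutions are $(k_0,C_1)$-flat, where $k_0$ and $C_1$ are absolute constants.*

*Proof.* Denote the copies in (a) by $Y_a$.

*Step 1: condition (F1).* For each unit vector $x$, the sum $\sum_ax_aY_a$ has the law of $X_N$. For Hermitian $H_p$, Cauchy–Schwarz gives $\|\sum_p\Lambda_p\otimes H_p\|^2\le\sum_p\|H_p\|^2$. So $\|X_N\|$ is an $N^{-1/2}$-Lipschitz function of standard Gaussians, and its median is at most $\sqrt{k'}$ for large $N$. Therefore

$$\Pr(\|X_N\|>\sqrt{k'}+t)\le e^{-Nt^2/2}.$$

Take a union bound over a $t$-net of the sphere with at most $(3/t)^M$ points. The supremum over unit $x$ is then at most $(\sqrt{k'}+t)/(1-t)$ with probability tending to one. This is below $\sqrt k$ for small fixed $t$.

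*Step 2: a fixed quadratic form.* We claim that

$$\Bigl[\!\!\Bigl[\sum_{a,a'}Q_{aa'}(Y_aY_{a'}-\delta_{aa'}I)\Bigr]\!\!\Bigr]\le C'\|Q\|_F,\tag{10}$$

where $C'$ depends only on $P$. By rotation invariance we may take $Q=\operatorname{diag}(q)$. Jensen's inequality lets us replace $Y_a^2-I$ by $Y_a^2-Y_a'^2$, with new independent copies $Y_a'$. The matrices $Y_a^\pm=(Y_a\pm Y_a')/\sqrt2$ are again independent copies, and $Y_a^2-Y_a'^2=Y_a^+Y_a^-+Y_a^-Y_a^+$.

Expand both factors and use $\|\Lambda_p\|\le1$. It remains to bound $2P^2$ sums of the form $\sum_aq_aG_a\otimes G_a'$ or $\sum_aq_aG_aG_a'$, in which all matrices are independent. Condition on the $G_a'$ and put $B=(\sum_aq_a^2G_a'^2)^{1/2}$.

- For the first form, Lemma A.4 gives the conditional bound $C_0\|B\|$.
- For the second, write $G_a=(Z_a+Z_a^*)/\sqrt2$. Each of $\sum_aq_aZ_aG_a'$ and $\sum_aq_aZ_a^*G_a'$ has the conditional law of $ZB$. This gives the bound $\sqrt2\,[\![Z]\!]\,\|B\|$.

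Minkowski's inequality gives $[\![B]\!]\le[\![G]\!]\,|q|$, which proves (10).

*Step 3: condition (F2).* For fixed $Q$, Markov's inequality shows that the norm in (10) exceeds $eC'\|Q\|_F$ with probability at most $e^{-2N}$. The Frobenius unit sphere has a $\frac12$-net with at most $5^{M^2}$ points. A union bound gives (F2) with $C=2eC'$.

*Step 4: involutions.* The diagonal terms in (F2) vanish because $R_a^2=I$. By (9), the off-diagonal sum is $c_N^{-2}$ times a conditional expectation of the corresponding GUE sum. So (10) holds with an absolute constant, and Step 3 applies. Taking $Q=xx^\top$ gives (F1) with $k_0=1+C_1$. ∎

**Proposition A.6 (Models below the free value).** *For every $k>3/2$ there is a $k$-bounded Gaussian model.*

*Proof.* Fix $3/2<k_*<\min(k,2)$ and take the mixer of Lemma A.3 with $J-1$ a power of two. Choose $\alpha(T)<\theta<1$ and set $\ell_t=k_*+\theta^t(5-k_*)$. A single GUE matrix is an $\ell_0$-bounded model.

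Suppose we have an $\ell_t$-bounded model, and take $C$ from Lemma A.5. Lemma A.3 gives $\Psi_T(\ell_t)<\ell_{t+1}$. Apply Lemma A.2 with $\varepsilon$ smaller than this gap, and substitute independent copies of the model for all $Y^l_{sj}$ in (3). The result is a Gaussian model whose coefficients $(mL)^{-1/2}T_j^{(s)}\otimes\gamma_l\otimes\Lambda_p^{(l)}$ have squares summing to $I$. By Lemma A.5, all $L$ tuples are flat with probability tending to one, so the new model is $\ell_{t+1}$-bounded. After finitely many steps, $\ell_t\le k$. ∎

### A.5 Rounding to involutions

**Proposition A.7 (Superlinear capacity).** *For every $\kappa>3/2$ there are families of $J\to\infty$ involutions on $o(J)$ qubits with Gram constant at most $\kappa$.*

*Proof.* Fix $3/2<k<\min(\kappa,2)$ and $\varepsilon\in(0,1)$. Proposition A.6 and Lemma A.5 give $(k,C)$-flat tuples $Y_1,\dots,Y_M$ on $O(\log M)$ qubits, with $M\to\infty$ and $C$ fixed. Put $J=\lfloor M^{1/3}\rfloor$ and $L=\lfloor J^{1/3}\rfloor$.

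*Step 1: averaging the squares.* Draw independent uniform indices $i(j,l)\in\{1,\dots,M\}$ and set

$$B_j=L^{-1/2}\sum_{l=1}^L\gamma_l\otimes Y_{i(j,l)}^{(l)},\qquad j\le J.$$

Their dimension $d$ satisfies $\log d=O(L\log M)=o(\sqrt J)$. With probability at least $1-LJ^2/M\to1$, for every $l$ the indices $i(1,l),\dots,i(J,l)$ are distinct. On this event, anticommutation and flatness give

$$\|B_j\|^2\le2,\qquad\max_b\Bigl\|\sum_jb_jB_j\Bigr\|^2\le kJ,\qquad\sum_jB_j^2\succeq(J-C\sqrt J)I.\tag{11}$$

*Step 2: the upper tail.* Let $P_j$ be the spectral projection of $B_j^2$ onto $(1+\varepsilon,\infty)$, and put $t=\varepsilon/8$. Using $e^u\le1+u+u^2$ on $[0,1]$ and (F2) with $Q=I$, for large $M$ we have

$$\frac1M\sum_ie^{tY_i^2}\preceq\bigl(1+t(1+CM^{-1/2})+4t^2\bigr)I\preceq e^{t(1+3\varepsilon/4)}I.$$

The matrix $e^{tLB_j^2}$ is a tensor product of $L$ independent factors with this mean. Hence

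$$\mathbb EP_j\preceq e^{-tL(1+\varepsilon)}\,\mathbb Ee^{tLB_j^2}\preceq e^{-L\varepsilon^2/32}I.$$

For independent matrices $0\preceq P_j\preceq I$, the matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1) states that $\mathbb E\|\sum_jP_j\|\le(e-1)\|\sum_j\mathbb EP_j\|+\log d$. By Markov's inequality we can fix indices for which (11) holds and $\|\sum_jP_j\|=o(\sqrt J)$.

*Step 3: truncation.* Define the commuting contractions

$$B_j'=(1+\varepsilon)^{-1/2}B_j(I-P_j),\qquad F_j=(I-B_j'^2)^{1/2}.$$

We have $\pm B_jP_j\preceq\sqrt2P_j$ and $B_j^2P_j\preceq2P_j$. With (11), for large $J$ this gives

$$\max_b\Bigl\|\sum_jb_jB_j'\Bigr\|\le(\sqrt k+o(1))\sqrt J,\qquad\sum_jF_j^2\preceq\varepsilon JI.$$

*Step 4: completion.* Take independent random involutions $R_j$ whose dimension $N'$ is a power of two in $[J,2J]$. Lemma A.4 applies because $d\le e^{N'}$. For each $b$,

$$\Pr\Bigl(\Bigl\|\sum_jb_jF_j\otimes R_j\Bigr\|>eC_0\sqrt{\varepsilon J}\Bigr)\le e^{-2J}.$$

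Since $2^Je^{-2J}<1$, some choice of the $R_j$ avoids all these events. The matrices

$$A_j=B_j'\otimes\sigma_z\otimes I+F_j\otimes\sigma_x\otimes R_j$$

are involutions on $o(J)$ qubits, and $\kappa(A)\le(\sqrt k+eC_0\sqrt\varepsilon+o(1))^2$. For small $\varepsilon$ and large $J$, this is below $\kappa$. ∎

### A.6 Formal capacity transition

The next lemma uses a chain-rule argument in the manner of Brandão and Harrow (2013).

**Lemma A.8 (Correlation with Clifford generators).** *For $J\ge4$ involutions $A_j$ on $n\ge1$ qubits,*

$$\Bigl\|\sum_j\gamma_j\otimes A_j\Bigr\|^2\le6J^2\sqrt{n/J}.$$

*Proof.* For an ordered pair $e=(j,j')$ of distinct indices, put $O_e=i\gamma_j\gamma_{j'}$ and $H_e=[A_j,A_{j'}]/(2i)$. Then $O_e$ is an involution, $\|H_e\|\le1$, and

$$\Bigl(\sum_j\gamma_j\otimes A_j\Bigr)^2=JI+\sum_eO_e\otimes H_e.\tag{12}$$

Fix a state $\omega$. Draw $h=\lfloor J/4\rfloor\ge J/7$ disjoint ordered pairs $e_1,\dots,e_h$ uniformly and sequentially. Measure the commuting observables $O_{e_t}$, with outcomes $z_t$. Let $\varrho_t$ be the state of the $n$ qubits conditional on the first $t$ pairs and outcomes.

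The $\varrho_t$ form a martingale. So the expected relative entropies $\mathbb ED(\varrho_t\|\varrho_{t-1})$ sum to the expected drop in von Neumann entropy, which is at most $n\ln2$. By Pinsker's inequality, some $t$ satisfies

$$\mathbb E\|\varrho_t-\varrho_{t-1}\|_1\le\sqrt{2n\ln2/h}.$$

For fixed $j$, the observables $O_{(j,j')}$ anticommute, so their squared expectations sum to at most one in any state. At least $J/2$ choices of $j'$ remain at step $t$. The mean of $z_t$, conditional on the past and on $e_t$, thus has expected absolute value at most $\sqrt{2/J}$.

The earlier measurements commute with $O_{e_t}\otimes H_{e_t}$. Therefore

$$\mathbb E\,\omega(O_{e_t}\otimes H_{e_t})=\mathbb E\bigl[z_t\operatorname{Tr}(\varrho_tH_{e_t})\bigr]\le\sqrt{2n\ln2/h}+\sqrt{2/J}.$$

Since $e_t$ is uniform, the expectation of (12) is at most $J+J^2(\sqrt{14\ln2}+\sqrt2)\sqrt{n/J}\le6J^2\sqrt{n/J}$. ∎

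**Theorem A.9 (Capacity transition).** *Define $\kappa_c=\inf\{\kappa\ge1:\sup_nK(n,\kappa)/n=\infty\}$. Then:*

*(a) $\kappa_c\le3/2$.*

*(b) $K(n,\kappa)=\Theta(n)$ for $1\le\kappa<\kappa_c$.*

*(c) For each $\kappa>\kappa_c$ there is $C_\kappa$ such that, for every $K\ge2$, some admissible family of size $K$ on at most $C_\kappa\log K$ qubits has Gram constant at most $\kappa$. In particular, $K(n,\kappa)=2^{\Theta(n)}$.*

*Proof.* Part (a) follows from Proposition A.7 and Lemma A.1. Part (b) follows from the definition and $K(n,\kappa)\ge2n+1$. For (c), choose $\kappa'<\kappa$ with $\sup_nK(n,\kappa')/n=\infty$, and put $\varepsilon=(\kappa-\kappa')/3$.

*Step 1: a mixer of involutions.* Take $J$ involutions $A_j$ on $n_0$ qubits with $\kappa(A)\le\kappa'$. With a separate set of Clifford generators $\gamma_j'$, define

$$T_j=J^{-1/2}\gamma_j'\otimes A_j.$$

The involutions $\gamma_j'\otimes\gamma_j$ commute with one another. Diagonalizing them writes $D_T$ as a direct sum of matrices $S_b/\sqrt J$, so $\|D_T\|^2\le\kappa'$. Lemma A.8 gives

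$$\alpha(T)\le\frac1J\max_\omega\sum_j|\omega(\gamma_j'\otimes A_j)|\le\frac1J\max_b\Bigl\|\sum_j\gamma_j'\otimes b_jA_j\Bigr\|\le\sqrt6\,(n_0/J)^{1/4}.$$

Fix a family with $n_0/J$ so small that $\Psi_T(k_0)\le\kappa'+\varepsilon$. Apply Lemma A.2 to $T,k_0,C_1,\varepsilon$ to obtain $m$ and $L$. None of these choices depends on $K$.

*Step 2: amplification.* For large $K$, let $h=\lceil K/(mJL)\rceil$, and let $N$ be the least power of two with $N\ge(mJh)^3$. Lemma A.5(b) gives a $(k_0,C_1)$-flat tuple of involutions $R_{sji}$ on $\mathbb C^N$, with $s\le m$, $j\le J$ and $i\le h$. Consider the $K'=mJLh$ involutions

$$(\gamma_j'\otimes A_j)^{(s)}\otimes\gamma_l\otimes R_{sji}^{(l)}.$$

They act on $L\log_2N+O(1)=O(\log K)$ qubits. For any signs $b$, their signed sum equals $\sqrt{K'}\,W$, where $W$ is (3) with

$$Y^l_{sj}=h^{-1/2}\sum_ib_{sjli}R_{sji}.$$

For each $l$ these are orthonormal combinations of a flat tuple, so they are $(k_0,C_1)$-flat. Lemma A.2 bounds the Gram constant by $\kappa'+2\varepsilon$.

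*Step 3: exact size.* Delete $K'-K<mJL$ members and tag the rest using Lemma A.1. The Gram constant is at most $(\kappa'+2\varepsilon)K'/K$, which is at most $\kappa$ for large $K$. Anticommuting families cover the finitely many remaining values of $K$, after enlarging $C_\kappa$. ∎

### A.7 Formal defect tradeoff

**Theorem A.10 (Optimal defect).**

*(a) For any $K$ involutions on $n$ qubits, there is $b\in\{\pm1\}^K$ with $\lambda_{\min}(S_b^2)\le2n+1$. Hence $\operatorname{def}(A)\ge K-2n-1$.*

*(b) There is an absolute constant $C$ such that, whenever $K\ge2$ and $C\log K\le n\le K/2$, some admissible family of size $K$ on $n$ qubits has $\operatorname{def}(A)\le K-2n+C\log K$.*

*Proof.* *Step 1: the topological obstruction.* Let $\mathcal L$ be the complexified tautological line bundle on $\mathbb{RP}^q$. Adams (1962, Theorem 7.3) showed that $[\mathcal L]-1$ has order $2^{\lfloor q/2\rfloor}$ in complex K-theory. A continuous odd map $\mathbb S^q\to GL_d(\mathbb C)$ trivializes $\mathcal L^{\oplus d}$, so it forces $2^{\lfloor q/2\rfloor}$ to divide $d$. No such map exists for $d=2^n$ and $q=2n+2$.

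It follows that every continuous odd map $H$ from $\mathbb S^{2n+1}$ to Hermitian $2^n\times2^n$ matrices takes a noninvertible value. Otherwise, extend $H$ homogeneously to $\mathbb R^{2n+2}$. The map $(u,t)\mapsto H(u)+itI$ would then be odd and invertible on $\mathbb S^{2n+2}$.

*Step 2: a sphere of almost-sign vectors.* For $u\in\mathbb S^{2n+1}$, split $[0,K]$ into consecutive intervals of lengths $Ku_1^2,\dots,Ku_{2n+2}^2$. Let $f_u$ equal $\operatorname{sgn}(u_i)$ on the $i$-th interval, and put $x_\tau(u)=\int_{\tau-1}^\tau f_u$. This is the Hobby–Rice map. It is continuous and odd, with values in $[-1,1]^K$. There are $2n+1$ cuts, so at most $2n+1$ coordinates differ from $\pm1$.

*Step 3: rounding.* By Step 1, there are $x=x(u)$ and a unit vector $\psi$ with $\sum_\tau x_\tau A_\tau\psi=0$. Choose independent signs with $\mathbb Eb_\tau=x_\tau$. Then

$$\mathbb E|S_b\psi|^2=\sum_\tau(1-x_\tau^2)\le2n+1,$$

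which proves (a).

*Step 4: the matching construction.* Let $C_2$ be the constant of Theorem A.9(c) for $\kappa=2$. Put

$$n_0=\lceil C_2\log K\rceil,\qquad n_1=\lceil\log_2(K+1)\rceil,\qquad r=n-n_0-n_1,\qquad K'=K-2r.$$

For $C$ large enough, $r\ge0$ and $2\le K'\le K$. Take $K'$ involutions $A_i'$ on $n_0$ qubits with Gram constant at most $2$. Take also $2r+1$ anticommuting involutions $g_0,\dots,g_{2r}$ on $r$ qubits.

Form the family consisting of $g_j\otimes I$ for $1\le j\le2r$ and $g_0\otimes A_i'$ for $i\le K'$. Its signed sums satisfy $S_b^2=2rI+I\otimes S'^2$, where $S'$ is a signed sum of the $A_i'$. Since $0\preceq S'^2\preceq2K'I$, the defect is at most $K'=K-2n+2(n_0+n_1)$. The remaining $n_1$ qubits make the family admissible by Lemma A.1. ∎

### A.8 Formal readout and incompatibility corollary

**Corollary A.11.** *Fix $\kappa>3/2$ and $K\ge2$, and take the family of Theorem A.9(c).*

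*(a) For $\eta\in(0,1]$, its noise coefficient is at most $\kappa+(\kappa-1)/(K-1)$ times that of the anticommuting register.*

*(b) Its dimension is polynomial in $K$. The binary measurements $\frac12(I\pm tA_\tau)$, with visibility $t\in[0,1]$, are jointly measurable only if $t\le\sqrt{\kappa/K}$.*

*Proof.* The ratio of noise coefficients is $(\kappa K-\eta^2)/(K-\eta^2)$. It is largest at $\eta=1$, which gives (a).

For (b), a joint POVM $(E_b)$ satisfies $\sum_bb_\tau E_b=tA_\tau$ for every $\tau$. Multiplying by $A_\tau$, summing over $\tau$ and taking the normalized trace gives

$$tK=2^{-n}\sum_b\operatorname{Tr}(E_bS_b)\le\max_b\|S_b\|\le\sqrt{\kappa K}.\qquad∎$$
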